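\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\biboptions{authoryear}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{A Partial Consensus Method for Imbalanced Multiobjective Problems:
Optimal Complexity under Strong Convexity on Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scaling each gradient by its own curvature removes the imbalance among strongly convex objectives. We study $m$ smooth objectives that are only strongly convex along unknown subspaces, and constant along their orthogonal complements, as in multitask least squares. We show that scaled descent methods have no uniform linear rate on this class, whatever scalings they use. We then propose a partial consensus method for multiobjective optimization (PCMO). It computes the Pareto point of any prescribed positive weights with a number of gradient evaluations bounded independently of the weights and of the dimension. The method needs the smoothness constants and a bound $\kappa$ on the condition numbers, along the corresponding subspaces, of the averages of the normalized objectives. Let $\zeta\in[1,\infty]$ bound the ratios of the weighted smoothness constants. For fixed $m\geq2$, $\kappa\geq200m$ and relative accuracy $\varepsilon\leq1/\kappa$, we prove that the dimension-free complexity of this task for deterministic first-order methods is
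$\Theta(\sqrt{\kappa\min\{\kappa,\zeta\}}\,\ln(1/\varepsilon))$.
Imbalance thus raises Nesterov's factor $\sqrt\kappa$ to $\kappa$, and no further. For fixed $m$, PCMO also gives an $\varepsilon$-approximate weak Pareto point that is no worse than the initial point in any objective, using $O(\kappa\ln^{2}(\kappa/\varepsilon))$ evaluations.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $F=(F_1,\dots,F_m):\R^n\to\R^m$ be differentiable, with $m\geq2$, and consider the problem
\begin{align*}
\min_{x\in\R^n}F(x),\tag{MOP}\label{MOP}
\end{align*}
whose solutions are understood in the sense of Pareto. A decision-maker may prescribe weights and ask for the Pareto point that minimizes the weighted sum. Alternatively, one may ask for any Pareto point that is no worse than a given point in every objective. The steepest descent method (SDMO) of \citet{M1980} and \citet{FS2000} addresses the second task.

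SDMO often takes very short steps. \citet{MP2016} and \citet{MF2019} responded with other stepsize rules. \citet{CTY2022} traced the difficulty to \textit{imbalance}, that is, to the different scales of the objectives. Their Barzilai-Borwein descent method (BBDMO) divides each gradient by its own curvature estimate, and they singled out multitask learning as an application. \citet{CTY2024} later confirmed this diagnosis for strongly convex objectives. After scaling by the smoothness constants, the linear rate depends only on the largest individual condition number, and on its square root with acceleration. They also treated additional linear objectives, with a rate that depends on the instance. Other linear rates rest on a multiobjective Polyak-{\L}ojasiewicz inequality, whose constant is part of the hypothesis \citep{TFY2023a,CY2026}. For general smooth convex objectives, accelerated methods have the rate $O(1/k^2)$ \citep{TFY2023b,CTY2024}.

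Strong convexity of every objective fails in the motivating application. The loss of one task does not depend on the private parameters of the others, and a least squares loss with few samples has a large kernel. Such flat directions are harmless for a single objective, since gradient methods never move along them. With several objectives, a direction that is flat for a heavy objective may be governed by a much lighter one. This raises two questions. Does scaling still remove the imbalance? If not, can any first-order method remove it, and at what cost?

We answer both for objectives that are strongly convex along a subspace and affine along its orthogonal complement. The subspaces are unknown and may overlap. The difficulty of the problem without imbalance is measured by a number $\kappa$, which bounds the condition numbers of the averages of the normalized objectives (Assumption~\ref{A}). Our methods are given $\kappa$ and the smoothness constants.

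The answer to the first question is negative, for all scalings and all line searches that remain in the initial level set (Proposition~\ref{p:scaled}). Our main result answers the second. Let the objectives be bounded below, and let $\zeta$ be the ratio of the largest to the smallest weighted smoothness constant. For fixed $m$, $\kappa\geq200m$ and $\varepsilon\leq1/\kappa$, the worst-case number of queries that a deterministic method needs to compute a prescribed Pareto point to relative accuracy $\varepsilon$, in unrestricted dimension, is
\[
\Theta\left(\sqrt{\kappa\min\{\kappa,\zeta\}}\ \ln\frac1\varepsilon\right)
\]
(Theorem~\ref{t:main}). In particular, the cost stops growing once $\zeta$ reaches $\kappa$. In that range the bound is attained by a partial consensus method (PCMO), whose cost is polynomial in $m$. Each objective takes a scaled gradient step on its own copy of the variable. Consecutive copies are then made to agree only in the directions on which the heavier objectives depend. For the second task, PCMO gives the bound $O(\kappa\ln^2(\kappa/\varepsilon))$ for fixed $m$, against $O(\varepsilon^{-1/2})$ for accelerated descent (Theorem~\ref{t:descent}). This last result covers all convex quadratic problems.

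The closest results come from scalar optimization. \citet{K2022} minimize a sum of $m$ functions on mutually orthogonal subspaces, with condition numbers $\kappa_i$, from gradients of the sum alone. They obtain a bound of order $\prod_i\sqrt{\kappa_i}\cdot\ln^{m-1}\kappa_{\mathrm{glob}}\cdot\ln(1/\varepsilon)$, where $\kappa_{\mathrm{glob}}$ is the condition number of the sum, and a nearly matching lower bound. They observe that separate gradients make the orthogonal case trivial. Our result concerns separate gradients without orthogonality. \citet{SCKR2022}, building on \citet{S2017}, determine the complexity of strongly convex minimization under an affine constraint given by a matrix. This corresponds to the limit $\zeta=\infty$ with two objectives, of which the heavier is quadratic. For linear least squares, bounds on the solution that are uniform in the weights appear in \citet{S1989} and \citet{T1990}. \citet{VY1996} use the layered limit, and \citet{BV2001} give an iterative method whose attainable accuracy does not depend on the weights. We know of no earlier dimension-free query bound that is uniform in the weights for the class considered here.

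Sect.~2 fixes the problem class and the two tasks. Sect.~3 shows that scaling is not enough. Sect.~4 presents PCMO and its complexity, and Sect.~5 proves the lower bounds and the main theorem. The last section lists what remains open.

\section{Notations and Definitions}
The following notation is used throughout.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $\Delta_m$ is the unit simplex of $\R^m$. Inequalities between vectors are componentwise.
\item $F_w=\sum_iw_iF_i$ for $w\in\R^m$, and likewise for other families of functions.
\item $\|\cdot\|$ is the Euclidean norm, $d(x,X)$ the distance from $x$ to a set $X$, and $P_S$ the orthogonal projection onto a subspace $S$.
\item $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz.
\item A \textit{query} at $x$ returns $F(x)$ and the Jacobian $JF(x)$. Complexity means the number of queries; other arithmetic is exact and is not counted.
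\end{itemize}

\begin{defi}
A point $x$ is Pareto optimal for (\ref{MOP}) if $F(y)\leq F(x)$ implies $F(y)=F(x)$. We write $X^*$ for the set of these points.
\end{defi}

\begin{defi}
Let $S$ be a subspace and $\kappa\geq1$. A differentiable function $f$ belongs to $\cF_\kappa(S)$ if
\[
\frac1{2\kappa}\|P_S(y-x)\|^2\leq D_f(y,x)\leq\frac12\|P_S(y-x)\|^2\qquad\text{for all }x,y.
\]
\end{defi}

Such an $f$ is convex and $1$-smooth, and it is affine on every translate of $S^\perp$. If it is bounded below, it is therefore constant on these translates. Its gradients then lie in $S$, and it has exactly one minimizer in $S$. For any $f\in\cF_\kappa(S)$ and any $x$, the function $D_f(\cdot,x)$ is a nonnegative member of $\cF_\kappa(S)$.

\begin{assu}\label{A}
There are subspaces $V_i$, constants $L_i>0$ and $\kappa\geq1$ such that
\[
\frac1{|I|}\sum_{i\in I}\frac{F_i}{L_i}\in\cF_\kappa\Big(\sum_{i\in I}V_i\Big)\qquad\text{for every nonempty }I\subseteq[m].
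\]
A method is given $L_1,\dots,L_m$ and $\kappa$, but not the subspaces.
\end{assu}

\begin{rem}\label{r:class}
Suppose that $F_i/L_i\in\cF_{\kappa_0}(V_i)$ for each $i$. Adding the defining inequalities shows that Assumption~\ref{A} holds with $\kappa=\kappa_0\max_I|I|/\sigma_I$, where $\sigma_I$ is the least positive eigenvalue of $\sum_{i\in I}P_{V_i}$ (put $\sigma_I=|I|$ if there is none). Hence the assumption holds, for some $\kappa$, whenever $F_i(x)=h_i(A_ix)+\langle b_i,x\rangle$ with $h_i$ smooth and strongly convex. This includes all convex quadratics. For strongly convex objectives one can take $\kappa=\kappa_0$. If the $V_i$ are coordinate subspaces, as with shared and private parameters, one can take $\kappa=m\kappa_0$.
\end{rem}

We now make the two tasks precise.

\begin{defi}\label{d:weighted}
Let every $F_i$ be bounded below and let $w$ have positive entries. The \textit{imbalance} of $w$ is $\max_iw_iL_i/\min_iw_iL_i$. Given an initial point $x^0$, a point $\hat x$ is an \textit{$\varepsilon$-solution for $w$} if
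\[
d(\hat x,\arg\min F_w)\leq\varepsilon R,\qquad\text{where }R=\max_{i\in[m]}\frac{\|\nabla F_i(x^0)\|}{L_i}.
\]
\end{defi}

Here $\arg\min F_w\subseteq X^*$. The length $R$ does not depend on $w$, and $R\leq\max_id(x^0,\arg\min F_i)$.

\begin{defi}\label{d:descent}
A point $\hat x$ is an \textit{$\varepsilon$-descent solution} if $F(\hat x)\leq F(x^0)$ and
\[
\min_{i\in[m]}\frac{F_i(\hat x)-F_i(y)}{L_i}\leq\varepsilon\|y-x^0\|^2\qquad\text{for all }y\in\R^n.
\]
\end{defi}

This is the usual merit function bound for weak Pareto optimality. The accelerated method of \citet{TFY2023b}, applied to the functions $F_i/L_i$, attains it in $O(\varepsilon^{-1/2})$ iterations. We shall use the scalar accelerated method in the following form.

\begin{lem}[\citealp{N1983}; {\citealp[Theorem 4.4]{BT2009}}]\label{l:nesterov}
Let $\psi$ be convex and $L$-smooth on a Euclidean space, with a minimizer $u^*$. After $J$ gradient evaluations, Nesterov's method with stepsize $1/L$, started at $u^0$, returns a point $u^J$ such that $u^J-u^0$ lies in the span of the computed gradients and
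\[
\psi(u^J)-\psi(u^*)\leq\frac{2L\|u^0-u^*\|^2}{(J+1)^2}.
\]
\end{lem}

\section{Scaled Descent Methods for MOPs}
Given scalings $\alpha_i^k>0$, BBDMO moves along the solution $d^k$ of
\begin{equation}\label{e:sub}
\min_{d\in\R^n}\max_{i\in[m]}\ \frac{\langle\nabla F_i(x^k),d\rangle}{\alpha_i^k}+\frac12\|d\|^2.
\end{equation}
By the optimality conditions, $d^k$ is a positive multiple of $-\nabla F_t(x^k)$ for some $t\in\Delta_m$, and $JF(x^k)d^k\leq0$. Accordingly, we call $\{x^k\}$ a \textit{scaled descent sequence} if, for every $k$, there are $\beta^k\geq0$ and $t^k\in\Delta_m$ with
\[
x^{k+1}=x^k-\beta^k\nabla F_{t^k}(x^k),\qquad JF(x^k)\nabla F_{t^k}(x^k)\geq0,\qquad F(x^{k+1})\leq F(x^0).
\]
This covers every rule for the scalings in (\ref{e:sub}), combined with the Armijo, max-type or average-type line search.

The next result transfers to these methods the multiscale obstruction that \citet{K2022} found for scalar functions. Like theirs, the proof uses logarithmic potentials.

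\begin{prop}\label{p:scaled}
Let $\kappa_0\geq4$ and $0<\varepsilon\leq(6m\kappa_0)^{-4m}$, and let $N$ be an integer with
\[
0\leq N<\frac{\sqrt{\kappa_0}}7\left(\frac{\sqrt{\kappa_0}}{20m}\ln\frac1\varepsilon\right)^{m-1}.
\]
There are nonnegative convex quadratics in dimension $m(N+2)$ that satisfy Assumption~\ref{A} with $L_i=1$ and $\kappa=m\kappa_0$, and a point $x^0$ with $d(x^0,X^*)=\sqrt m$, such that the following holds. For every scaled descent sequence, $d(x^N,X^*)>1/2$ and $x^N$ is not an $\varepsilon$-descent solution.
\end{prop}

\begin{proof}
Put $Z=\varepsilon^{-1/m}\geq(6m\kappa_0)^4$. Let $\lambda\in\Delta_m$ satisfy $\lambda_{i+1}=\lambda_i/Z$, so that $\lambda_m\geq Z^{1-m}/2$, and put $a=16\sqrt m\,\kappa_0/\lambda_m^2$. Let $\nu$ be the law of $1/u$, where $u$ has the arcsine distribution on $[1,\kappa_0]$. Gaussian quadrature for $\nu$ gives a diagonal matrix $H$ of order $N+1$, with entries in $[1/\kappa_0,1]$, and a unit vector $\xi$ such that $\|p(H)\xi\|^2=\int p^2\,d\nu$ for all polynomials $p$ of degree at most $N$. For $x=(s,x_1,\dots,x_m)$ with $s\in\R^m$ and $x_i\in\R^{N+1}$, define
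\[
F_i(x)=q_i+\tfrac12\|s-ae_i\|^2,\qquad q_i=\tfrac12\langle x_i,Hx_i\rangle,\qquad x^0=(a\lambda,\xi,\dots,\xi),
\]
where $e_i$ is the $i$th unit vector. Remark~\ref{r:class} gives Assumption~\ref{A}. Every Pareto point has $x_1=\dots=x_m=0$, and $(a\lambda,0,\dots,0)$ minimizes $F_\lambda$. Hence $d(x^0,X^*)=\sqrt m$.

\textit{Step 1: the weights $t^k$ stay close to $\lambda$.} At every iterate,
\[
F_\lambda(x)-\min F_\lambda=\sum_i\lambda_iq_i+\tfrac12\|s-a\lambda\|^2\leq\tfrac12 .
\]
Thus $\|s-a\lambda\|\leq1$, $q_i\leq1/(2\lambda_m)$ and $\|\nabla F_\lambda(x)\|\leq1$. Let $g=\nabla F_{t^k}(x^k)$. The numbers $\langle\nabla F_i(x^k),g\rangle$ are nonnegative and $\lambda_mt_i^k\leq\lambda_i$, so $\lambda_m\|g\|^2\leq\langle\nabla F_\lambda(x^k),g\rangle\leq\|g\|$. The first block of $g$ is $s-at^k$. It follows that $a\|t^k-\lambda\|\leq2/\lambda_m$, and so $|t_i^k-\lambda_i|\leq\lambda_m/2$. With $\tau_{ik}=\beta^kt_i^k$, we obtain
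\begin{equation}\label{e:tau}
x_i^N=\prod_{k<N}(I-\tau_{ik}H)\,\xi,\qquad\tau_{ik}\geq\frac Z3\,\tau_{i+1,k}.
\end{equation}

\textit{Step 2: some block has $\|x_i^N\|>1/2$.} Let $U(\tau)=\int\ln|1-\tau\sigma|\,d\nu(\sigma)$. Jensen's inequality gives $\ln\|x_i^N\|\geq\sum_kU(\tau_{ik})$. The arcsine law is the equilibrium measure of its interval, and it satisfies \citep[see][]{ST1997}
\[
\mathbb E\ln|u-\tau|\geq\ln\frac{\kappa_0-1}4\quad(\tau\in\R),\qquad
\mathbb E\ln u=2\ln\frac{\sqrt{\kappa_0}+1}2,\qquad
\mathbb E\frac1u=\frac1{\sqrt{\kappa_0}}.
\]
Put $\gamma=2.2/\sqrt{\kappa_0}$. The first two relations and $\kappa_0\geq4$ give $U(\tau)\geq-\ln\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1}\geq-\gamma$. The third gives $U(\tau)\geq-2\tau/\sqrt{\kappa_0}$ on $[0,1/2]$. Moreover, $\tau/\kappa_0-1\geq Z^{1/4}$ when $\tau\geq\sqrt Z/3$. Therefore
\[
U(\tau)\geq-2\gamma\min\{1,\tau\}\quad(\tau\geq0),\qquad U(\tau)\geq\tfrac14\ln Z\quad(\tau\geq\sqrt Z/3).
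\]
Suppose that $\|x_i^N\|\leq1/2$ for all $i$, and let $n_i=\sum_k\min\{1,\tau_{ik}\}$. Then $n_m\geq(\ln2)/(2\gamma)$. Fix $i<m$, and let $b$ be the number of indices $k<N$ with $\tau_{i+1,k}\geq Z^{-1/2}$. By (\ref{e:tau}), $0\geq\frac b4\ln Z-2\gamma n_i$. For the other indices, $\sqrt Z\,\tau_{i+1,k}\leq\min\{1,\tau_{ik}\}$. Since $Z^{-1/2}\ln Z\leq2Z^{-1/4}\leq\gamma$, we get
\[
n_{i+1}\leq b+\frac{n_i}{\sqrt Z}\leq\frac{9\gamma}{\ln Z}\,n_i .
\]
Hence $N\geq n_1\geq\frac{\ln2}{2\gamma}\big(\frac{\ln Z}{9\gamma}\big)^{m-1}$, contrary to the choice of $N$. In particular $d(x^N,X^*)>1/2$.

\textit{Step 3: all objectives can still be improved.} At $x^N$, Step 2 gives $\bar q:=\sum_i\lambda_iq_i\geq\lambda_m/(8\kappa_0)$. Put $\delta_i=(\bar q-q_i)/a$ and $y=(s+\delta,0,\dots,0)$. Then $\langle\lambda,\delta\rangle=0$ and $\|\delta\|\leq\sqrt m/(2a\lambda_m)=\lambda_m/(32\kappa_0)$. For every $i$,
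\[
F_i(x^N)-F_i(y)=\bar q-\langle s-a\lambda,\delta\rangle-\tfrac12\|\delta\|^2\geq\frac{\lambda_m}{16\kappa_0}>\varepsilon(m+2)\geq\varepsilon\|y-x^0\|^2.\qedhere
\]
\end{proof}

\begin{rem}
Let $\varepsilon\to0$ with $m=2$ and $\kappa_0=4$. Then no bound in terms of $m$ and $\kappa$ limits the number of scaled descent steps needed to divide the distance to $X^*$ by three. The objectives in the proof all have the same curvature. The imbalance lies in the trade-off $\lambda$, which every common descent direction of the above form has to reproduce.
\end{rem}

\section{PCMO: A Partial Consensus Method for MOPs}
From now on we translate the variable so that $x^0=0$. In Sects.~4.1 and 4.2, Assumption~\ref{A} holds and the objectives are bounded below. Put $f_i=F_i/L_i$ and $v_i=w_iL_i$, so that $F_w=f_v$, and number the objectives so that $v_1\geq\dots\geq v_m>0$. Define
\[
S_j=V_1+\dots+V_j,\qquad Q_j=P_{S_j},\qquad G_j=\frac{f_1+\dots+f_j}{j}\in\cF_\kappa(S_j),
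\]
with $Q_0=0$ and $v_{m+1}=0$. Since $f_v=\sum_jj(v_j-v_{j+1})G_j$ and $j\|Q_jh\|^2\geq\sum_{i\leq j}\|Q_ih\|^2$, we have
\begin{equation}\label{e:sc}
D_{f_v}(x+h,x)\geq\frac1{2\kappa}\sum_{i\in[m]}v_i\|Q_ih\|^2 .
\end{equation}
Let $x^*$ be the unique minimizer of $f_v$ in $S_m$.

\subsection{Partial Consensus Method for MOPs}
We give each objective its own copy of the variable. On $\cH=S_1\times\dots\times S_m$, define
\[
\langle z,z'\rangle_v=\sum_iv_i\langle z_i,z_i'\rangle,\qquad\Phi(z)=\sum_iv_if_i(z_i).
\]
Gradients and orthogonality in $\cH$ refer to this inner product, with norm $\|\cdot\|_v$. Thus $\nabla\Phi(z)=(\nabla f_i(z_i))_{i\in[m]}$ is the list of scaled gradients, and $\Phi$ is convex and $1$-smooth.

If we averaged the copies after a gradient step, we would recover the gradient method for $f_v$, with all its imbalance. We only ask the copies to lie in the \textit{partial consensus subspace}
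\[
\cN=\{z\in\cH:\ z_j=Q_jz_{j+1}\text{ for }j<m\}=\{(Q_1x,\dots,Q_mx):\ x\in S_m\}.
\]
We have $\Phi(Q_1x,\dots,Q_mx)=f_v(x)$. By (\ref{e:sc}), $\Phi$ is $(1/\kappa)$-strongly convex on $\cN$, whatever the weights. Its minimizer on $\cN$ is $z^*=(Q_1x^*,\dots,Q_mx^*)$. For $z\in\cH$, we write $z=\bar z+z^\perp$ with $\bar z\in\cN$ and $z^\perp$ orthogonal to $\cN$.

The subspace $\cN$ is unknown, but the objectives themselves measure the distance to it. Let
\[
\Psi(z)=\sum_{j<m}v_{j+1}D_{G_j}(z_j-z_{j+1},0).
\]
Put $c_j=\nabla G_j(z_j-z_{j+1})-\nabla G_j(0)\in S_j$ for $1\leq j<m$, and $c_0=c_m=0$. Then
\begin{equation}\label{e:gradpsi}
(\nabla\Psi(z))_i=\frac{v_{i+1}}{v_i}\,c_i-c_{i-1},\qquad i\in[m].
\end{equation}
Once $JF(0)$ is known, this gradient costs $m-1$ queries and involves no projection. Let $\cT(z)$ be the result of $J=\lceil85m\sqrt\kappa\,\rceil$ steps of Nesterov's method on $\Psi$, with stepsize $1/4$, started at $z$.

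\begin{lem}\label{l:T}
For every $z\in\cH$, we have $\overline{\cT(z)}=\bar z$ and $\|\cT(z)^\perp\|_v\leq\frac1{30}\|z^\perp\|_v$.
\end{lem}

\begin{proof}
The function $\Psi$ is convex and nonnegative. It vanishes on $\cN$ and is invariant under translations by $\cN$. Its gradients are therefore orthogonal to $\cN$, which gives the first assertion. It is $4$-smooth, because
\[
D_\Psi(z+h,z)\leq\frac12\sum_{j<m}v_{j+1}\|h_j-h_{j+1}\|^2\leq2\|h\|_v^2 .
\]
For any $z\in\cH$, put $d_j=Q_jz_{j+1}-z_j\in S_j$ and $z_i'=z_i-\sum_{j<i}d_j$. Then $Q_iz'_{i+1}=z'_i$, so $z'\in\cN$. Since $v_i\leq v_{j+1}$ for $j<i$,
\[
\|z^\perp\|_v^2\leq\sum_iv_i\Big\|\sum_{j<i}d_j\Big\|^2\leq\sum_i(i-1)\sum_{j<i}v_{j+1}\|d_j\|^2\leq\frac{m^2}2\sum_{j<m}v_{j+1}\|d_j\|^2\leq m^2\kappa\,\Psi(z).
\]
Apply this inequality at $\cT(z)$, and apply Lemma~\ref{l:nesterov} with the minimizer $\bar z$. We obtain
\[
\|\cT(z)^\perp\|_v^2\leq\frac{8m^2\kappa}{(J+1)^2}\|z^\perp\|_v^2\leq\frac1{900}\|z^\perp\|_v^2.\qedhere
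\]
\end{proof}

PCMO is an accelerated projected gradient method for $\Phi$ on $\cN$, with $\cT$ in place of the projection. Each call of $\cT$ starts from the correction $z^k-p^{k-1}$ found by the previous call.

\begin{algorithm}[h]
\caption{\ttfamily partial\_consensus\_method\_for\_MOPs}\label{alg}
\KwData{$v_1\geq\dots\geq v_m>0$, $\kappa$, $\tau=1/(2\sqrt\kappa)$, $z^{-1}=z^0=p^{-1}=0\in(\R^n)^m$}
\For{$k=0,1,\dots$}{
$y^k\leftarrow z^k+\frac{1-\tau}{1+\tau}(z^k-z^{k-1})$\\
$p_i^k\leftarrow y_i^k-\frac12\nabla f_i(y_i^k)$, $i\in[m]$\\
$z^{k+1}\leftarrow\cT(z^k+p^k-p^{k-1})$, computed with (\ref{e:gradpsi})
}
\end{algorithm}

All iterates lie in $\cH$, and one iteration uses at most $m+(m-1)J=O(m^2\sqrt\kappa)$ queries.

\subsection{Linear Convergence}
The map $\cT$ reduces the disagreement among the copies only by a constant factor. We show that this is enough to retain acceleration. The proof uses the observation of \citet{DGN2014} that a gradient taken at a shifted point causes only a second-order error. The warm start and the weighted summation are modeled on gradient tracking in decentralized optimization \citep{NOS2017,YLZZ2023}.

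\begin{prop}\label{p:rate}
Suppose that Assumption~\ref{A} holds and that every $F_i$ is bounded below. Then Algorithm~\ref{alg} satisfies
\[
\sum_{i\in[m]}v_i\|z_i^k-Q_ix^*\|^2\leq5\kappa^2\left(1-\frac1{2\sqrt\kappa}\right)^k\sum_{i\in[m]}v_i\|\nabla f_i(0)\|^2\qquad\text{for all }k\geq0.
\]
\end{prop}

\begin{proof}
All norms and inner products in this proof are those of $\cH$. Let $g^k=\nabla\Phi(y^k)$ and $\rho=1-\tau\in[1/2,1)$. Lemma~\ref{l:T} and induction give
\[
\bar z^{k+1}=\bar p^k=\bar y^k-\tfrac12\bar g^k .
\]
Put $u^k=\bar z^{k-1}+(\bar z^k-\bar z^{k-1})/\tau$. Direct substitution gives
\begin{equation}\label{e:u}
\tau(u^k-\bar y^k)=\bar y^k-\bar z^k,\qquad u^{k+1}=\rho u^k+\tau\bar y^k-\frac{\bar g^k}{2\tau}.
\end{equation}
Define $E_k=\Phi(\bar z^k)-\Phi(z^*)+\tau^2\|u^k-z^*\|^2$ and
\[
e_k=\|(z^k)^\perp\|,\qquad\eta_k=\|(y^k)^\perp\|,\qquad a_k=\|\bar z^{k+1}-y^k\|,\qquad b_k=\|\nabla\Phi(\bar z^k)-g^k\|.
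\]
Note that $a_k^2=\frac14\|\bar g^k\|^2+\eta_k^2$.

\textit{Step 1: one iteration.} Let $\ell(z)=\Phi(y^k)+\langle g^k,z-y^k\rangle$. Since $\Phi$ is convex and $1$-smooth, the standard inequalities \citep[Theorem 2.1.5]{N2018} give
\begin{equation}\label{e:l1}
\Phi(\bar z^{k+1})\leq\ell(\bar z^{k+1})+\tfrac12a_k^2=\ell(\bar y^k)-\tfrac38\|\bar g^k\|^2+\tfrac12\eta_k^2,\qquad
\ell(\bar z^k)\leq\Phi(\bar z^k)-\tfrac12b_k^2 .
\end{equation}
At the midpoint of $z^*$ and $\bar y^k$, use $\ell\leq\Phi$ and strong convexity on $\cN$. As $\tau^2=1/(4\kappa)$, this yields $\ell(z^*)+\ell(\bar y^k)\leq\Phi(z^*)+\Phi(\bar y^k)-\tau^2\|\bar y^k-z^*\|^2$. Also $\Phi(\bar y^k)\leq\ell(\bar y^k)+\frac12\eta_k^2$, so
\begin{equation}\label{e:l2}
\ell(z^*)\leq\Phi(z^*)-\tau^2\|\bar y^k-z^*\|^2+\tfrac12\eta_k^2 .
\end{equation}
By (\ref{e:u}), $\tau(\rho u^k+\tau\bar y^k-z^*)=\tau(\bar y^k-z^*)+\rho(\bar y^k-\bar z^k)$, and this vector lies in $\cN$. Expanding the square and using convexity of $\|\cdot\|^2$, we get
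\[
\tau^2\|u^{k+1}-z^*\|^2\leq\rho\tau^2\|u^k-z^*\|^2+\tau^3\|\bar y^k-z^*\|^2+\tau\ell(z^*)+\rho\,\ell(\bar z^k)-\ell(\bar y^k)+\tfrac14\|\bar g^k\|^2 .
\]
Together with (\ref{e:l1}) and (\ref{e:l2}), this gives
\begin{equation}\label{e:lyap}
E_{k+1}\leq\rho E_k-\tfrac18\|\bar g^k\|^2-\tfrac\rho2b_k^2+\tfrac{1+\tau}2\eta_k^2\leq\rho E_k-\tfrac14(a_k^2+b_k^2)+\eta_k^2 .
\end{equation}

\textit{Step 2: the disagreement.} For $k\geq1$ we have $\|g^k-g^{k-1}\|\leq b_k+a_{k-1}$. Set $a_{-1}=\|g^0\|$ and $\eta_{-1}=0$, and note that $e_{-1}=e_0=0$. The definition of $y^k$ and Lemma~\ref{l:T} give, for all $k\geq0$,
\begin{equation}\label{e:err}
\eta_k\leq2e_k+e_{k-1},\qquad e_{k+1}\leq\frac1{30}\Big(e_k+\eta_k+\eta_{k-1}+\frac{b_k+a_{k-1}}2\Big).
\end{equation}
Fix $N\geq0$. For a sequence $c$, let $|c|_N^2=\sum_{k=0}^N\rho^{-k}c_k^2$, and put $X^2=|a|_N^2+|b|_N^2+a_{-1}^2$. Since $\rho\geq1/2$, the shifted sequence $(c_{k-1})_k$ has norm at most $|c_{-1}|+\sqrt2|c|_N$. Thus (\ref{e:err}) implies $|\eta|_N\leq(2+\sqrt2)|e|_N$ and
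\[
|e|_N\leq\frac{\sqrt2}{30}\Big(|e|_N+(1+\sqrt2)|\eta|_N+\frac{|b|_N+\sqrt2|a|_N+a_{-1}}2\Big)\leq\frac{14}{30}|e|_N+\frac{\sqrt2}{30}X .
\]
Hence $|e|_N\leq\sqrt2X/16$ and $|\eta|_N\leq X/3$.

\textit{Step 3: summation.} Multiply (\ref{e:lyap}) by $\rho^{-k}$ and sum over $0\leq k\leq N$. Since $\frac14-\frac19\geq\frac18$,
\[
\rho^{-N}E_{N+1}+\tfrac18X^2\leq E_0+\tfrac14\|g^0\|^2=:C_0 .
\]
As $N$ is arbitrary, $E_N\leq2\rho^NC_0$ and $e_N^2\leq\rho^NC_0$ for all $N\geq0$. Therefore
\[
\|z^N-z^*\|^2=\|\bar z^N-z^*\|^2+e_N^2\leq2\kappa E_N+e_N^2\leq5\kappa\rho^NC_0 .
\]
Finally, strong convexity on $\cN$ gives $\Phi(0)-\Phi(z^*)\leq\frac\kappa2\|g^0\|^2$ and $\|z^*\|\leq\kappa\|g^0\|$. Hence $C_0\leq\kappa\|g^0\|^2$.
\end{proof}

The last copy $z_m^k$ thus converges to $x^*$ at a rate that is independent of the weights. The constant in front still contains $v_1/v_m$. To remove it, we show that very large gaps between consecutive weights can be shortened with little effect on $x^*$. The following error bound is a nonlinear analogue of the weight-independent bounds for least squares cited in Sect.~1. Let
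\[
\Gamma=(1+\kappa\sqrt m)^m,\qquad
\varrho_v(y)=\max_{j\in[m]}\Big\|(I-Q_{j-1})\sum_{i\geq j}\frac{v_i}{v_j}\nabla f_i(y)\Big\|.
\]

\begin{lem}\label{l:eb}
Under the hypotheses of Proposition~\ref{p:rate}, $\varrho_v(x^*)=0$, and $\|y-x^*\|\leq\Gamma\varrho_v(y)$ for all $y\in S_m$.
\end{lem}

\begin{proof}
Since $\nabla f_i(y)\in S_i$, the $j$th vector in the definition of $\varrho_v(y)$ equals $(I-Q_{j-1})\nabla f_v(y)/v_j$. This gives the first assertion.

Write $\varrho=\varrho_v(y)$ and $h=y-x^*$. Fix $j$, and put $t=(I-Q_{j-1})h$ and $M^2=\sum_{i\geq j}v_i\|Q_it\|^2$. Since $t=\sum_{i\geq j}(Q_i-Q_{i-1})t$, we have $\langle\nabla f_v(y),t\rangle\leq\varrho\sum_{i\geq j}v_i\|Q_it\|$. Moreover, $y-(x^*+t)=Q_{j-1}h$, and $Q_it=0$ for $i<j$. By (\ref{e:sc}) and the Cauchy-Schwarz inequality,
\begin{align*}
\frac{M^2}\kappa\leq\langle\nabla f_v(x^*+t),t\rangle
&=\langle\nabla f_v(y),t\rangle+\sum_{i\geq j}v_i\langle\nabla f_i(x^*+t)-\nabla f_i(y),Q_it\rangle\\
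&\leq(\varrho+\|Q_{j-1}h\|)\sum_{i\geq j}v_i\|Q_it\|\leq(\varrho+\|Q_{j-1}h\|)\sqrt{mv_j}\,M .
\end{align*}
On the other hand, $M\geq\sqrt{v_j}\,\|Q_jh-Q_{j-1}h\|$. Hence
\[
\varrho+\|Q_jh\|\leq(1+\kappa\sqrt m)(\varrho+\|Q_{j-1}h\|).
\]
Iterate over $j\in[m]$ and use $Q_mh=h$.
\end{proof}

\begin{theo}\label{t:upper}
Suppose that Assumption~\ref{A} holds and that every $F_i$ is bounded below. Let $w$ have positive entries and let $0<\varepsilon\leq1/2$. Put
\[
\theta=\frac{\varepsilon}{4m^2\Gamma^2},\qquad\tilde v_1=1,\qquad\tilde v_{j+1}=\tilde v_j\max\Big\{\frac{v_{j+1}}{v_j},\theta\Big\}\quad(j<m),\qquad
K=\Big\lceil2\sqrt\kappa\,\ln\frac{20m\kappa^2}{\tilde v_m\varepsilon^2}\Big\rceil .
\]
After $K$ iterations of Algorithm~\ref{alg} with the weights $\tilde v$, the point $z_m^K$ is an $\varepsilon$-solution for $w$. The number of queries is
\[
O\left(m^3\kappa\Big(\ln\frac1\varepsilon+m\ln(m\kappa)\Big)\right),
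\]
where the implied constant is absolute.
\end{theo}

\begin{proof}
Let $\tilde x$ be the minimizer of $f_{\tilde v}$ in $S_m$. Proposition~\ref{p:rate} gives
\[
\tilde v_m\|z_m^K-\tilde x\|^2\leq5\kappa^2e^{-K/(2\sqrt\kappa)}mR^2,
\]
so $\|z_m^K-\tilde x\|\leq\varepsilon R/2$.

Since $\varrho_{\tilde v}(0)\leq mR$, Lemma~\ref{l:eb} gives $\|\tilde x\|\leq m\Gamma R$. Hence $\|\nabla f_i(\tilde x)\|\leq2m\Gamma R$ for all $i$. For $i\geq j$, the ratios $v_i/v_j$ and $\tilde v_i/\tilde v_j$ are either equal or both lie in $(0,\theta]$. As $\varrho_{\tilde v}(\tilde x)=0$, it follows that $\varrho_v(\tilde x)\leq2m^2\theta\Gamma R$. A second application of Lemma~\ref{l:eb} yields $\|\tilde x-x^*\|\leq2m^2\theta\Gamma^2R=\varepsilon R/2$.

The method makes $O(Km^2\sqrt\kappa)$ queries, and $\ln(1/\tilde v_m)\leq m\ln(1/\theta)=O(m\ln(1/\varepsilon)+m^2\ln(m\kappa))$.
\end{proof}

\begin{rem}
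The same bound holds for lexicographic minimization, with $\tilde v_j=\theta^{j-1}$. Indeed, let all ratios $v_{j+1}/v_j$ tend to zero. The output is then within $\varepsilon R$ of any limit point $x'$ of the minimizers $x^*$. Passing to the limit in $\varrho_v(x^*)=0$ gives $\nabla f_j(x')\in S_{j-1}$, where $S_0=\{0\}$. Thus $x'$ minimizes $f_j$ on $x'+S_{j-1}^\perp$. On this set $f_j-jG_j$ is constant, so the minimizers form $x'+S_j^\perp$. By induction, $x'$ is a lexicographic minimizer.
\end{rem}

\begin{rem}
If the $L_i$ are unknown, the second rule of \citet{BB1988} supplies substitutes. Suppose that $F_i$ is not affine. For almost every $s$, the vector $y_i=\nabla F_i(s)-\nabla F_i(0)\in V_i$ is nonzero, and $\alpha_i=\|y_i\|^2/\langle s,y_i\rangle$ lies in $[L_i/\kappa,L_i]$. Assumption~\ref{A} then holds with $\kappa\alpha_i$ in place of $L_i$ and $\kappa^2$ in place of $\kappa$. The resulting bound is still independent of the imbalance, but we do not claim that it is optimal.
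\end{rem}

\subsection{Descent without Prescribed Weights}
The rate in Proposition~\ref{p:rate} does not depend on the weights. We can therefore add $\frac12\|x\|^2$ as a further objective with a tiny weight at only logarithmic cost. We combine this with a cutting-plane search for the weights, in the manner of \citet{X2022} for problems with few constraints. Only the output is guaranteed to satisfy $F(\hat x)\leq F(x^0)$; the intermediate points need not.

\begin{theo}\label{t:descent}
Suppose that Assumption~\ref{A} holds; the objectives may be unbounded below. Let $0<\varepsilon\leq1/2$ and $\kappa'=\max\{\kappa,m+1\}$. For a nonempty closed convex set $\Lambda\subseteq\Delta_m$, define
\[
\varphi(x)=\max_{\lambda\in\Lambda}\sum_{i\in[m]}\lambda_i\frac{F_i(x)-F_i(x^0)}{L_i}.
\]
With $O(m^3\kappa'\ln(1/\varepsilon)\ln(\kappa'/\varepsilon))$ queries, one can compute a point $\hat x$ such that
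\begin{equation}\label{e:goal}
\varphi(\hat x)\leq\varphi(y)+\varepsilon\|y-x^0\|^2\qquad\text{for all }y\in\R^n.
\end{equation}
For $\Lambda=\Delta_m$, this point is an $\varepsilon$-descent solution.
\end{theo}

\begin{proof}
Recall that $x^0=0$, and write $f_i=(F_i-F_i(0))/L_i$ in this proof. For $\Lambda=\Delta_m$, the choice $y=0$ in (\ref{e:goal}) gives $F(\hat x)\leq F(0)$. Also $\min_i(f_i(\hat x)-f_i(y))\leq\varphi(\hat x)-\varphi(y)$. So the last assertion follows from (\ref{e:goal}).

Put $g_\lambda=\nabla f_\lambda(0)$ and $\omega=\min_{\lambda\in\Lambda}\|g_\lambda\|$. If $\omega=0$, then $\varphi\geq0$ and we return $\hat x=0$. Assume that $\omega>0$, and let
\[
\cL(x,\lambda)=f_\lambda(x)+\frac\varepsilon2\|x\|^2,\qquad q(\lambda)=\min_x\cL(x,\lambda),\qquad x(\lambda)=\arg\min_x\cL(x,\lambda).
\]
Let $\lambda^*$ maximize the concave function $q$ on $\Lambda$, with value $q^*$. By the minimax theorem, $p=x(\lambda^*)$ minimizes $\varphi_\varepsilon=\varphi+\frac\varepsilon2\|\cdot\|^2$, and $\varphi_\varepsilon(p)=q^*$. The function $\cL(\cdot,\lambda)$ is $\varepsilon$-strongly convex and $2$-smooth, and it vanishes at $0$. Hence
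\[
-\frac{\|g_\lambda\|^2}{2\varepsilon}\leq q(\lambda)\leq-\frac{\|g_\lambda\|^2}4,\qquad\|p\|\geq\frac\omega2 .
\]
Consequently $\lambda^*$ lies in the known compact convex set $\Lambda_0=\{\lambda\in\Lambda:\|g_\lambda\|^2\leq2\omega^2/\varepsilon\}$, and $-\omega^2/\varepsilon^2\leq q\leq0$ on $\Lambda_0$. Put $\xi=\varepsilon^4/72$ and $\delta=\xi\omega^2/\varepsilon^2$.

\textit{Step 1: evaluating $x(\lambda)$.} For $\lambda\in\Lambda_0$, write
\[
\cL(x,\lambda)=\sum_{i:\,\lambda_i>0}\lambda_iD_{f_i}(x,0)+\varepsilon\Big(\frac12\|x\|^2+\frac{\langle g_\lambda,x\rangle}\varepsilon\Big).
\]
This is a weighted sum of at most $m+1$ functions that are bounded below. They satisfy Assumption~\ref{A} with unit constants and $\kappa'$, and the subspace of the last one is $\R^n$. Only the last one has a nonzero gradient at $0$. By Proposition~\ref{p:rate}, after $k$ iterations its copy is within squared distance $10\kappa'^2e^{-k/(2\sqrt{\kappa'})}\omega^2/\varepsilon^3$ of $x(\lambda)$. Thus $O(m^2\kappa'\ln(\kappa'/\varepsilon))$ queries give a point $x$ with
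\begin{equation}\label{e:inner}
\|x-x(\lambda)\|^2\leq\delta,\qquad\text{and hence}\qquad\cL(x,\lambda)\leq q(\lambda)+\delta .
\end{equation}

\textit{Step 2: searching for the weights.} Volumes are taken in the affine hull of $\Lambda_0$. For $t=0,1,\dots$, let $\lambda^t$ be the center of gravity of $\Lambda_t$. Compute a point $x_t$ that satisfies (\ref{e:inner}) for $\lambda^t$, and put
\[
\Lambda_{t+1}=\{\lambda\in\Lambda_t:\ \cL(x_t,\lambda)\geq\cL(x_t,\lambda^t)\}.
\]
If the affine function $\cL(x_t,\cdot)$ is constant on $\Lambda_0$, then $\cL(x_t,\lambda^t)\geq q^*$ and we stop. Otherwise the cut passes through the center of gravity, so it retains at most the fraction $1-1/e$ of the volume \citep{G1960}. We stop after $\lceil3m\ln(1/\xi)\rceil$ cuts. The remaining volume is then smaller than that of $(1-\xi)\lambda^*+\xi\Lambda_0$, so a point $\lambda'$ of this set has been removed at some step $t$. By concavity,
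\[
\cL(x_t,\lambda^t)>\cL(x_t,\lambda')\geq q(\lambda')\geq q^*-\delta .
\]
In either case, let $(\tilde x,\tilde\lambda)$ be the pair $(x_t,\lambda^t)$ with the largest value of $\cL$. Then $q(\tilde\lambda)\geq q^*-2\delta$, and
\[
\frac\varepsilon2\|p-x(\tilde\lambda)\|^2\leq\cL(p,\tilde\lambda)-q(\tilde\lambda)\leq2\delta .
\]
With (\ref{e:inner}), this gives $\|\tilde x-p\|^2\leq9\delta/\varepsilon=\varepsilon\omega^2/8\leq\frac\varepsilon2\|p\|^2$.

\textit{Step 3: a final scaled step.} Let $\hat x$ minimize the explicit function
\[
M(x)=\max_{\lambda\in\Lambda}\big\{f_\lambda(\tilde x)+\langle\nabla f_\lambda(\tilde x),x-\tilde x\rangle\big\}+\frac12\|x-\tilde x\|^2+\frac\varepsilon2\|x\|^2 .
\]
Smoothness and convexity give
\[
\varphi(\hat x)\leq M(\hat x)\leq M(p)\leq\varphi_\varepsilon(p)+\frac12\|p-\tilde x\|^2\leq\varphi_\varepsilon(p)+\frac\varepsilon4\|p\|^2 .
\]
For any $y$, we have $\varphi_\varepsilon(p)\leq\varphi_\varepsilon(y)-\frac\varepsilon2\|y-p\|^2$ and $\|p\|^2\leq2\|y-p\|^2+2\|y\|^2$. This proves (\ref{e:goal}).
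\end{proof}

\begin{rem}
One can go beyond weak Pareto optimality at the price of a small loss in domination. Take $0<\gamma\leq1/(2m)$, $\Lambda=\{\lambda\in\Delta_m:\lambda_i\geq\gamma,\ i\in[m]\}$ and $\varepsilon=\gamma^2$. In the notation of the proof, $\varphi=(1-m\gamma)\max_if_i+\gamma\sum_if_i$. Then (\ref{e:goal}) gives $\sum_i(f_i(\hat x)-f_i(y))\leq\gamma\|y-x^0\|^2$ whenever $F(y)\leq F(\hat x)$. It also shows that no $f_i(\hat x)$ exceeds $2\gamma$ times the total gain $-\sum_jf_j(\hat x)$.
\end{rem}

\section{Lower Complexity Bounds}
We now show that the factor $\kappa$ in Theorems~\ref{t:upper} and \ref{t:descent} is necessary. The construction adapts to finite weights the idea of \citet{S2017} of delaying information along a path. The passage to arbitrary deterministic methods is the resisting oracle of \citet{NY1983}.

\begin{prop}\label{p:lower}
Let $m=2$, $\kappa\geq400$ and $1\leq\zeta<\infty$. Consider a deterministic method that makes at most $N$ queries, on problems of any dimension that satisfy Assumption~\ref{A} with $L_1=L_2=1$.
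\begin{itemize}
\item[$\mathrm{(a)}$] If it returns an $\varepsilon$-solution for $w=(\zeta,1)$ whenever the objectives are nonnegative convex quadratics, then $N\geq\frac1{25}\sqrt{\kappa\min\{\kappa,\zeta\}}\,\ln(2/\varepsilon)$.
\item[$\mathrm{(b)}$] If it returns an $\varepsilon$-descent solution whenever the objectives are convex quadratics, then $N\geq\frac\kappa{50}\ln\frac1{2\kappa^3\varepsilon}$.
\end{itemize}
\end{prop}

\begin{proof}
Put $r=\lfloor\sqrt{\min\{\kappa/3,\zeta\}}\rfloor\geq1$, $T=\lfloor N/(r+1)\rfloor+1$ and $n=T(r+1)>N$. Split the indices $1,\dots,n$ into $T$ consecutive blocks of length $r+1$. Let $B$ be the set of first indices of the blocks. Put $\pi_s=r$ for the first and last index of each block, and $\pi_s=1$ otherwise. Equip $\R^n$ with the Euclidean norm $\|x\|_\pi^2=\sum_s\pi_sx_s^2$. With the convention $x_0=1$, define
\[
f(x)=\frac18\sum_{s\notin B}(x_s-x_{s-1})^2,\qquad g(x)=\frac r8\sum_{s\in B}(x_s-x_{s-1})^2+\frac1\kappa\|x\|_\pi^2 .
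\]

\textit{Step 1: Assumption~\ref{A} holds.} Let $V$ be the orthogonal complement of the vectors that are constant on each block. Then $D_f(x+h,x)=f(h)=f(P_Vh)\leq\frac12\|P_Vh\|_\pi^2$. A block has mass at most $3r$, and the squared oscillation of $h$ on it is at most $r$ times the sum of its squared increments. Comparing $h$ with its midrange on each block gives $\|P_Vh\|_\pi^2\leq6r^2f(h)\leq2\kappa f(h)$. So $f\in\cF_\kappa(V)$. Each variable in the first sum of $g$ occurs once and has mass $r$. Hence
\[
\frac1\kappa\|h\|_\pi^2\leq D_g(x+h,x)\leq\Big(\frac14+\frac1\kappa\Big)\|h\|_\pi^2,
\]
and both $g$ and $(f+g)/2$ belong to $\cF_\kappa(\R^n)$. At the initial point $0$ we have $R=\sqrt r/4$.

\textit{Step 2: the minimizer decays slowly.} Let $x^*$ minimize $\zeta f+g$. Put $c_s=r/4$ for $s\in B$ and $c_s=\zeta/4$ otherwise. Let $I_s=c_s(x^*_{s-1}-x^*_s)$ and $I_{n+1}=0$. The optimality conditions read
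\[
I_s=I_{s+1}+\frac2\kappa\pi_sx_s^*,\qquad s=1,\dots,n.
\]
By backward recursion, all $x^*_s$ with $0\leq s\leq n$ and all $I_s$ with $s\leq n$ have the sign of $x^*_n$. As $x_0^*=1$, both sequences are positive and decreasing.

Let $X_t=x^*_{t(r+1)}$ and $J_t=I_{(t-1)(r+1)+1}$. Put $a=r/4$, $b=6r/\kappa$ and $\gamma=\sqrt{ab}$. We claim that $J_t\leq\gamma X_{t-1}$. This is clear for $t=T+1$. Assume it for $t+1$, and let $Y\geq X_t$ be the first entry of $x^*$ in block $t$. Then $J_t\leq J_{t+1}+bY\leq(\gamma+b)Y$, so
\[
X_{t-1}=Y+\frac{J_t}a\geq J_t\Big(\frac1{\gamma+b}+\frac b{\gamma^2}\Big)\geq\frac{J_t}\gamma .
\]
This proves the claim. Since $r^2\leq\zeta$,
\[
X_{t-1}-X_t\leq\Big(\frac4r+\frac{4r}\zeta\Big)J_t\leq\frac{8\gamma}rX_{t-1}\leq\frac{10}{\sqrt\kappa}X_{t-1}.
\]
For $\kappa\geq400$ we have $1-10/\sqrt\kappa\geq\max\{1/2,e^{-14/\sqrt\kappa}\}$. Also $r+1>\sqrt{\min\{\kappa,\zeta\}/3}$. Therefore
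\begin{equation}\label{e:tail}
x_n^*=X_T\geq\frac12\exp\Big(-\frac{25N}{\sqrt{\kappa\min\{\kappa,\zeta\}}}\Big).
\end{equation}

\textit{Step 3: the resisting oracle.} We present the problem in the variable $u\in\R^{n+N+1}$, with $x_s=\langle o_s,u\rangle/\sqrt{\pi_s}$ for orthonormal vectors $o_1,\dots,o_n$. This preserves Assumption~\ref{A} and $R$. If $x_s=0$ for all $s\geq k$, then both gradients at $x$ vanish beyond index $k$. After the $k$th query, choose $o_k$ orthogonal to $o_1,\dots,o_{k-1}$ and to the first $k$ query points. After the output, choose the remaining vectors orthogonal also to all query points and to the output. The answer to the $k$th query then depends only on $o_1,\dots,o_k$, so the construction is consistent. The coordinates $\hat x$ of the output satisfy $\hat x_n=0$. Its distance to the set of minimizers is
\[
\|\hat x-x^*\|_\pi\geq\sqrt r\,x_n^*=4Rx_n^*,
\]
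and (a) follows from (\ref{e:tail}).

\textit{Step 4: proof of} (b). Take $\zeta=\kappa$, add a real variable $\sigma$, and put
\[
F_1(x,\sigma)=f(x)+\frac{\sqrt r}{8\kappa}\sigma,\qquad F_2(x,\sigma)=g(x)-\frac{\sqrt r}8\sigma .
\]
The linear terms affect neither Assumption~\ref{A} nor the resisting oracle. Let $(\hat x,\hat\sigma)$ be the output, and put
\[
\delta=\frac{(\kappa f+g)(\hat x)-(\kappa f+g)(x^*)}{\kappa+1}\geq\frac{r(x_n^*)^2}{2\kappa^2}.
\]
Since $\kappa F_1+F_2=\kappa f+g$, there is a point $y=(x^*,\sigma)$ with $F_i(y)=F_i(\hat x,\hat\sigma)-\delta$ for $i=1,2$. We take its component $u$ in the span of the $o_s$. Now $F(y)\leq F(0)=(0,r/8)$ and $f,g\geq0$, so $|\sigma|\leq\sqrt r$. Moreover, $\|x^*\|_\pi^2/\kappa\leq(\kappa f+g)(x^*)\leq r/8$. Thus $\|y\|^2\leq r\kappa/4$, and Definition~\ref{d:descent} forces
\[
\varepsilon\geq\frac{4\delta}{r\kappa}\geq\frac{2(x_n^*)^2}{\kappa^3}\geq\frac{e^{-50N/\kappa}}{2\kappa^3}.\qedhere
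\]
\end{proof}

We can now state the main result. Let $N(m,\kappa,\zeta,\varepsilon)$ be the least number of queries with which a deterministic method finds an $\varepsilon$-solution for $w$ in the worst case. The worst case is taken over all dimensions, all initial points, all $m$ objectives that are bounded below and satisfy Assumption~\ref{A}, and all positive weights $w$ of imbalance at most $\zeta$. For $\zeta=\infty$, all positive weights are allowed.

\begin{theo}\label{t:main}
For every $m\geq2$ there are constants $c_m,C_m>0$ such that, for all $\kappa\geq200m$, $\zeta\in[1,\infty]$ and $0<\varepsilon\leq1/\kappa$,
\[
c_m\sqrt{\kappa\min\{\kappa,\zeta\}}\ \ln\frac1\varepsilon\ \leq\ N(m,\kappa,\zeta,\varepsilon)\ \leq\ C_m\sqrt{\kappa\min\{\kappa,\zeta\}}\ \ln\frac1\varepsilon .
\]
One can take $c_m=2/(25m)$ and $C_m=O(m^4)$.
\end{theo}

\begin{proof}
For $\zeta\geq\kappa$, the upper bound is Theorem~\ref{t:upper}, since $m\leq\kappa\leq1/\varepsilon$. For $\zeta<\kappa$, comparison with $G_m$ shows that $f_v/(mv_1)\in\cF_{\kappa\zeta}(S_m)$, and so $\|x^*\|\leq\kappa\zeta R$. By Lemma~\ref{l:nesterov}, $\lceil4\sqrt{\kappa\zeta}\,\rceil$ steps of Nesterov's method halve the distance to $x^*$. Restarting $\lceil\log_2(\kappa\zeta/\varepsilon)\rceil=O(\ln(1/\varepsilon))$ times gives the upper bound.

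For the lower bound we may assume that $\zeta\leq\kappa$, because $N$ is nondecreasing in $\zeta$. Take the pair $(f,g)$ of Proposition~\ref{p:lower}(a) with the parameters $2\kappa/m\geq400$ and $(m-1)\zeta$. Put $F_1=\dots=F_{m-1}=f$, $F_m=g$ and $w=(\zeta,\dots,\zeta,1)$. Since $D_g(x+h,x)\geq\frac m{2\kappa}\|h\|_\pi^2$, these objectives satisfy Assumption~\ref{A} with $\kappa$. A query of $F$ is a query of $(f,g)$, and $F_w=(m-1)\zeta f+g$. The proof of Proposition~\ref{p:lower}(a) therefore gives the lower bound.
\end{proof}

For a single smooth convex objective, quadratic growth is enough for a linear rate. The last example shows that it cannot replace Assumption~\ref{A} in Theorem~\ref{t:upper}, at least for methods whose points stay in the span of the computed gradients, as those of PCMO do.

\begin{exam}
Let $n=2N+2$, take indices modulo $n$, and let $\mathbf 1$ be the vector of ones. Consider
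\[
F_1(x)=\frac18\sum_{j=0}^{n-1}u_j(x)^2,\qquad u_j(x)=\max\{x_j+x_{j+1},0\},\qquad F_2(x)=\frac12\|x-(1+\zeta)\mathbf 1-e_0\|^2 .
\]
Both functions are convex and $1$-smooth, and $F_2$ is $1$-strongly convex. Since $F_1(x-u(x))=0$, we have $F_1(x)\geq\frac18d(x,\arg\min F_1)^2$. With $q=(\sqrt{1+\zeta}-1)/(\sqrt{1+\zeta}+1)$, substitution shows that $\zeta F_1+F_2$ is minimized by the nonnegative vector
\[
x_j^*=1+\frac{(-1)^j(q^j+q^{n-j})}{(1-q^n)\sqrt{1+\zeta}},\qquad0\leq j<n .
\]
Start at $0$. By induction, after $N$ queries every vector in the span of the gradients is constant on the indices $N\leq j\leq n-N$. Comparing the indices $N$ and $N+1$ shows that the error is at least $q^N/(2\sqrt{1+\zeta})$, while $R\leq(2+\zeta)\sqrt n$. No dimension-free linear rate can therefore be better than $q$, and $q\to1$ as $\zeta\to\infty$.
\end{exam}

\section{Conclusions}
When the objectives are strongly convex only along subspaces, imbalance cannot be removed by scaling the gradients in the direction-finding subproblem. Its cost is nevertheless bounded. Under the hypotheses of Theorem~\ref{t:main} and for fixed $m$, the optimal number of queries per digit grows from order $\sqrt\kappa$ to order $\kappa$ as the imbalance grows from $1$ to $\kappa$, and it stays there for all larger imbalances.

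Several questions remain. For descent solutions, our upper and lower bounds differ by a factor $\ln(1/\varepsilon)$ when $m$ is fixed and $\varepsilon\leq\kappa^{-4}$. We have not determined the best dependence on $m$, the complexity of randomized methods, or the optimal complexity when $L_i$ and $\kappa$ are unknown. The constants in PCMO were chosen to simplify the proofs, and its numerical performance has not been tested.

\begin{thebibliography}{99}

\bibitem[Barzilai and Borwein(1988)]{BB1988}
Barzilai, J., Borwein, J.M., 1988. Two-point step size gradient methods. IMA J. Numer. Anal. 8, 141--148.

\bibitem[Beck and Teboulle(2009)]{BT2009}
Beck, A., Teboulle, M., 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183--202.

\bibitem[Bobrovnikova and Vavasis(2001)]{BV2001}
Bobrovnikova, E.Y., Vavasis, S.A., 2001. Accurate solution of weighted least squares by iterative methods. SIAM J. Matrix Anal. Appl. 22, 1153--1174.

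\bibitem[Chen et~al.(2022)]{CTY2022}
Chen, J., Tang, L., Yang, X., 2022. A Barzilai-Borwein descent method for multiobjective optimization problems. arXiv:2204.08616.

\bibitem[Chen et~al.(2024)]{CTY2024}
Chen, J., Tang, L., Yang, X., 2024. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.

\bibitem[Chen and Yang(2026)]{CY2026}
Chen, J., Yang, X., 2026. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.

\bibitem[Devolder et~al.(2014)]{DGN2014}
Devolder, O., Glineur, F., Nesterov, Y., 2014. First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75.

\bibitem[Fliege and Svaiter(2000)]{FS2000}
Fliege, J., Svaiter, B.F., 2000. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479--494.

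\bibitem[Gr\"unbaum(1960)]{G1960}
Gr\"unbaum, B., 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1257--1261.

\bibitem[Kelner et~al.(2022)]{K2022}
Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H., 2022. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. In: Conference on Learning Theory. arXiv:2111.03137.

\bibitem[Mita et~al.(2019)]{MF2019}
Mita, K., Fukuda, E.H., Yamashita, N., 2019. Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Global Optim. 75, 63--90.

\bibitem[Morovati et~al.(2016)]{MP2016}
Morovati, V., Pourkarimi, L., Basirzadeh, H., 2016. Barzilai and Borwein's method for multiobjective optimization problems. Numer. Algorithms 72, 539--604.

\bibitem[Mukai(1980)]{M1980}
Mukai, H., 1980. Algorithms for multicriterion optimization. IEEE Trans. Automat. Control 25, 177--186.

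\bibitem[Nedi\'c et~al.(2017)]{NOS2017}
Nedi\'c, A., Olshevsky, A., Shi, W., 2017. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. 27, 2597--2633.

\bibitem[Nemirovski and Yudin(1983)]{NY1983}
Nemirovski, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

\bibitem[Nesterov(1983)]{N1983}
Nesterov, Y., 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, 372--376.

\bibitem[Nesterov(2018)]{N2018}
Nesterov, Y., 2018. Lectures on Convex Optimization, 2nd ed. Springer.

\bibitem[Saff and Totik(1997)]{ST1997}
Saff, E.B., Totik, V., 1997. Logarithmic Potentials with External Fields. Springer.

\bibitem[Salim et~al.(2022)]{SCKR2022}
Salim, A., Condat, L., Kovalev, D., Richt\'arik, P., 2022. An optimal algorithm for strongly convex minimization under affine constraints. In: International Conference on Artificial Intelligence and Statistics. arXiv:2102.11079.

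\bibitem[Scaman et~al.(2017)]{S2017}
Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massouli\'e, L., 2017. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: International Conference on Machine Learning.

\bibitem[Stewart(1989)]{S1989}
Stewart, G.W., 1989. On scaled projections and pseudoinverses. Linear Algebra Appl. 112, 189--193.

\bibitem[Tanabe et~al.(2023a)]{TFY2023a}
Tanabe, H., Fukuda, E.H., Yamashita, N., 2023a. Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. 17, 333--350.

\bibitem[Tanabe et~al.(2023b)]{TFY2023b}
Tanabe, H., Fukuda, E.H., Yamashita, N., 2023b. An accelerated proximal gradient method for multiobjective optimization. Comput. Optim. Appl. 86, 421--455.

\bibitem[Todd(1990)]{T1990}
Todd, M.J., 1990. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38, 1006--1018.

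\bibitem[Vavasis and Ye(1996)]{VY1996}
Vavasis, S.A., Ye, Y., 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74, 79--120.

\bibitem[Xu(2022)]{X2022}
Xu, Y., 2022. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. 32, 1759--1790.

\bibitem[Ye et~al.(2023)]{YLZZ2023}
Ye, H., Luo, L., Zhou, Z., Zhang, T., 2023. Multi-consensus decentralized accelerated gradient descent. J. Mach. Learn. Res. 24.

\end{thebibliography}
\end{document}
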